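# Forecast Errors in Greedy Fulfillment: A Square-Root Law for Balanced Euclidean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fulfillment network whose capacities match local demand runs the greedy strategy with no backlog. Capacities, however, are chosen from a forecast. We ask how well a network can be designed when the forecast has relative error $\tau$. We work in the equilibrium model of Hathcock, Ravi and Sinha, with a uniform forecast on the unit square and total capacity equal to total demand. For Euclidean travel times, every network that is free of backlog under the forecast has worst-case delay $\Omega(\sqrt\tau)$, however many facilities it uses, and a grid attains this bound. Among all networks, delay $O(\tau)$ is attainable if and only if the norm measuring travel time is not strictly convex. Finally, in the Euclidean case two interleaved regions attain the optimal order $\tau$ with no backlog, provided customers can be rezoned once demand is known.

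## 1 Introduction

E-retailers build fulfillment centers (FCs) close to their customers in order to deliver quickly. Orders are then commonly routed greedily, to the FC with the smallest sum of travel time and backlog. Hathcock, Ravi and Sinha [HRS26] characterized the equilibria of this strategy. They showed that the backlogs can far exceed the travel times, and that splitting the network into regions can remove much of the excess.

Their experiments also feature a simpler remedy. If each FC has exactly enough capacity for the customers nearest to it, then no backlog forms. They call these *Voronoi capacities*. This suggests that a retailer who is free to design the network has no use for regions, since it could open many FCs and size each one to its neighborhood. We show that this remedy is fragile.

**Forecast Errors:** Suppose that locations and capacities are fixed in advance, and that the true demand rate at each point may differ from the forecast by a fraction $\tau$. Total demand is known, so there is enough capacity, but some of it is in the wrong place. A global network is meant to absorb errors of just this kind. How small a delay can the designer guarantee, if there is no limit on the number of FCs?

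**An Example:** Place $k$ FCs of equal capacity at the midpoints of $k$ equal segments of $[0,1]$. Let the demand rate be $1-\tau$ on the left half and $1+\tau$ on the right half. To first order in $\tau$, balancing the loads moves the boundary at position $x$ to the right by $\tau\min(x,1-x)$. Greedy routing moves a boundary by this amount only if the two adjacent backlogs differ by twice as much. These differences add up along the line, and the average delay is about
$$\frac1{4k}+\frac{\tau k}{4}.$$
With a 1% error, ten FCs give a delay of about $0.05$, while fifty give about $0.13$. The best choice of $k$ gives $\sqrt\tau/2$.

In the plane the designer has many more options, such as dense corridors of FCs or cells of very different sizes. We study whether any of them helps.

### 1.1 Contributions

All our results concern a uniform forecast on the unit square, with total capacity equal to total demand. Delay of order $\tau$ is unavoidable in this setting, even under central control.

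We first consider Euclidean networks that have little or no backlog under the forecast. If such a network has a small delay $\lambda$ under the forecast, then one fixed west-to-east shift of demand forces a delay of order at least $\min(1,\tau/\lambda)$. The worst-case delay is therefore $\Omega(\sqrt\tau)$ for every layout. A square grid of $k$ FCs has worst-case delay $\Theta(1/\sqrt k+\min(1,\tau\sqrt k))$. Thus the bound is tight, and refining the grid far beyond $1/\tau$ FCs slows deliveries down.

Next we allow all networks, including those that are congested on purpose, and any norm on the plane. Delay $O(\tau)$ is attainable exactly when the unit circle of the norm contains a line segment. It is attainable for Manhattan distance, and unattainable for Euclidean distance or any $\ell_p$ norm with $1<p<\infty$. For unrestricted Euclidean networks this places the optimum between $\omega(\tau)$ and $O(\sqrt\tau)$. We do not determine its exact order.

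Finally, we return to regionalization. We give a Euclidean network with Voronoi capacities whose worst-case delay is $\Omega(1)$ with one region and $O(\tau)$ with two. The two groups of FCs are fixed in advance. The customer zones, which need not be contiguous, depend on the demand. For small $\tau$, a second region therefore achieves something that no choice of locations and capacities can.

### 1.2 Related Work

The closest work is [HRS26], from which we take the model and the link between backlogs and dual solutions. Their bounds concern a given network and a known demand, and they raise the issue of robustness to demand variation for regional solutions. We instead optimize over the network itself. Regionalization in practice is described in [S+26], and an optimization model for designing regions is given in [GST25].

Equilibria in which a continuous population trades travel against queueing were studied through optimal transport in [CJP08]. The resulting cells form additively weighted Voronoi diagrams [GKPR13]. Stability theorems for transport, such as [MDC19, BK20], bound from above how much maps, cells or dual variables move when the masses change. We need lower bounds on this movement that are uniform over the choice of sites. In a stochastic model, [HYY25] balance remote queues by diverting customers who are near the borders between stations.

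Our $O(\tau)$ constructions use the chaining principle of Jordan and Graves [JG95], under which overlapping local choices absorb global imbalances. Our grid analysis is a discrete form of the level-set method for elliptic equations [Tal76]. The argument for strictly convex norms builds on the classical fact that almost every point lies on at most one transport ray (see [CFM02]).

## 2 Preliminaries and Problem Statement

**Networks and Demands.** Customers occupy $\Omega=[0,1]^2$. Travel time is given by a norm $\|\cdot\|$, and $|\cdot|$ denotes the Euclidean norm. A norm is *strictly convex* if its unit circle contains no line segment. A *network* is a finite set $\mathcal F\subset\Omega$ of FCs with capacities $C_y>0$ that sum to 1.

A *demand* is a density $\rho$ on $\Omega$ with $\int\rho=1$. The forecast is $\rho_0\equiv1$. For $0<\tau\le1/2$, let $\mathcal U_\tau$ be the set of demands with $|\rho-1|\le\tau$ everywhere. Our lower bounds use only $\rho_0$ and the *shifted demand*
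$$\rho_1=1+\tau\sigma,\qquad \sigma(x)=\operatorname{sign}(x_1-1/2).$$
Note that $\int_\Omega\sigma(x)x_1\,dx=1/4$.

**Equilibrium Solutions and Delay.** An *assignment* $\pi$ for $\rho$ sends a fraction $\pi_y(x)$ of the demand at $x$ to FC $y$, so that $\int\pi_y\rho=C_y$ for all $y$. Its *cost* is its total travel time. For $\beta\in\mathbb R^{\mathcal F}$ and $x\in\mathbb R^2$, put
$$\delta_\beta(x)=\min_{y\in\mathcal F}\big(\|x-y\|+\beta_y\big),\qquad R_\beta(x,y)=\|x-y\|+\beta_y-\delta_\beta(x).$$
The function $\delta_\beta$ is 1-Lipschitz. We call $R_\beta(x,y)\ge0$ the *regret* of serving $x$ from $y$.

**Definition 2.1.** An *equilibrium* for $\rho$ is an assignment together with backlogs $\beta\ge0$ under which all demand is served with zero regret. Its *delay* is $\int\delta_\beta\,\rho$. This equals the cost of the assignment plus the *mean backlog* $\sum_yC_y\beta_y$.

This is the definition in [HRS26] for continuous demand. Their condition on underused FCs is vacuous here, since every FC is full.

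Let $\Phi_\rho(\beta)=\int\delta_\beta\,\rho-\sum_yC_y\beta_y$ be the dual objective. For every assignment $\pi$ for $\rho$ and every $\beta$,
$$\operatorname{cost}(\pi)-\Phi_\rho(\beta)=\int\sum_y\pi_y(x)R_\beta(x,y)\,\rho(x)\,dx\ \ge\ 0.\tag{1}$$
Hence the assignment of an equilibrium has minimum cost, and its backlogs maximize $\Phi_\rho$. By Kantorovich duality [Vil09, Theorem 5.10], the minimum cost and the maximum of $\Phi_\rho$ are attained and equal, so equilibria exist. Adding a constant to all backlogs changes no regret, so a minimum-delay equilibrium has $\min_y\beta_y=0$.

**Definition 2.2.** The *worst-case delay* of a network is the supremum, over $\rho\in\mathcal U_\tau$, of the delay of a minimum-delay equilibrium for $\rho$. The network is *balanced* if it has an equilibrium for $\rho_0$ with mean backlog at most $\tau/100$.

In particular, every network with Voronoi capacities is balanced.

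**Regionalized Solutions.** A *2-regionalized solution* splits $\mathcal F$ into two groups and $\Omega$ into two measurable zones. The demand of each zone equals the capacity of its group, and each zone is served by an equilibrium within its group.

The following bound applies with or without regions. Fix $c_0$ such that $|z_1|\le c_0\|z\|$ for all $z\in\mathbb R^2$.

**Lemma 2.3.** *In any network, any assignments for $\rho_0$ and $\rho_1$ have costs summing to at least $\tau/(4c_0)$.*

*Proof.* The mean first coordinate of the serving FC is $\sum_yC_yy_1$ in both assignments. The mean first coordinates of the customers differ by $\tau/4$. ∎

**Problem Statements and Results.** We seek the least possible worst-case delay as $\tau\to0$. In Section 3 we determine its order for balanced Euclidean networks.

**Theorem 2.4.** *Let travel times be Euclidean. Suppose a network has an equilibrium for $\rho_0$ with delay $\lambda\le1/8$ and mean backlog $B_0\le\tau/100$. Then the mean backlog $B_1$ of every equilibrium for $\rho_1$ satisfies*
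$$B_1+2B_0\ \ge\ \min\Big\{\frac1{96},\ \frac{\tau}{3456\,\lambda}\Big\}.$$
*Consequently, every balanced network has worst-case delay at least $\sqrt\tau/300$.*

The *$N$-grid* cuts $\Omega$ into $N\times N$ equal squares and has an FC of capacity $1/N^2$ at the center of each.

**Theorem 2.5.** *For Euclidean travel times, the $N$-grid is balanced and has worst-case delay $\Theta(1/N+\min\{1,\tau N\})$. For $N=\lceil\tau^{-1/2}\rceil$ this is $\Theta(\sqrt\tau)$.*

In Section 4 we show that two regions match Lemma 2.3.

**Theorem 2.6.** *For Euclidean travel times and all sufficiently small $\tau$, there is a network with Voronoi capacities, and a fixed split of its FCs into two groups, with the following properties. Every $\rho\in\mathcal U_\tau$ has a 2-regionalized solution on these groups with no backlog and delay $O(\tau)$. Without regions, the network has worst-case delay $\Omega(1)$.*

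In Section 5 we treat all networks and all norms, without regions.

**Theorem 2.7.** *Fix a norm on $\mathbb R^2$, and let $W(\tau)$ be the infimum of the worst-case delay over all networks. If the norm is not strictly convex, then $W(\tau)=\Theta(\tau)$. If it is strictly convex, then $W(\tau)/\tau\to\infty$ as $\tau\to0$.*

## 3 Backlogs in Balanced Networks

Throughout this section travel times are Euclidean.

### 3.1 The Lower Bound

We test the dual objective on backlogs that rise from west to east with slope $a$. Such a slope turns the discs around the FCs into ellipses, and an ellipse of eccentricity $a$ is a translated disc up to relative error $O(a^2)$. Translation preserves area. This lets us control the effect of the slope without knowing anything about the cells.

**Lemma 3.1.** *Let $\alpha\ge0$ be backlogs with $\lambda=\int_\Omega\delta_\alpha\le1$. For $0<a\le1/4$, put $\beta^\pm_y=(1+a)\alpha_y\pm ay_1$. Then*
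$$\int_\Omega(\delta_{\beta^+}+\delta_{\beta^-})\ \ge\ 2\lambda-4a^2\lambda .$$

*Proof.* Put $\kappa=1+2a^2$ and $e_1=(1,0)$. Define
$$g^\pm(x)=\delta_{\beta^\pm}(x)\mp ax_1=\min_y\big(|x-y|\mp a(x_1-y_1)+(1+a)\alpha_y\big)\ \ge 0.$$
We claim that
$$g^\pm(x)\le t\quad\Longrightarrow\quad\delta_\alpha(x\mp ate_1)\le\kappa t.\tag{2}$$
The two signs are symmetric, so consider $g^+$. Let $y$ attain the minimum, and put $z=x-y$ and $s=t-(1+a)\alpha_y$. Then $|z|\le s+az_1$, and so $|z|\le4s/3$. Therefore
$$|z-ase_1|^2\le(s+az_1)^2-2asz_1+a^2s^2=s^2+a^2z_1^2+a^2s^2\le\kappa^2s^2 .$$
It follows that
$$\delta_\alpha(x-ate_1)\le|z-ate_1|+\alpha_y\le\kappa s+(1+a+a^2)\alpha_y\le\kappa t,$$
which proves (2).

Let $E_t=\{p\in\mathbb R^2:\delta_\alpha(p)>\kappa t\}$ and $h=at$. By (2), the set $\{x\in\Omega:g^\pm(x)>t\}$ has area at least that of $E_t\cap(\Omega\mp he_1)$. We next show that
$$\operatorname{area}\big(E_t\cap(\Omega-he_1)\big)+\operatorname{area}\big(E_t\cap(\Omega+he_1)\big)\ \ge\ 2\operatorname{area}(E_t\cap\Omega).\tag{3}$$
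If $h>1$ then $t>4$, and the right side is zero because $\delta_\alpha\le\lambda+\sqrt2$ on $\Omega$. Otherwise, write $m(I)$ for the area of $E_t\cap(I\times[0,1])$. The left side minus the right side is
$$\big(m([-h,0])-m([0,h])\big)+\big(m([1,1+h])-m([1-h,1])\big).$$
Reflecting a point of $\Omega$ in a side of $\Omega$ brings it no closer to any FC. So both brackets are nonnegative, and (3) holds.

Integrating over $t\ge0$ gives $\int_\Omega(g^++g^-)\ge2\lambda/\kappa\ge2\lambda-4a^2\lambda$. Finally, $g^++g^-=\delta_{\beta^+}+\delta_{\beta^-}$. ∎

*Proof of Theorem 2.4.* Let $\alpha$ be the backlogs of the given equilibrium for $\rho_0$. Let $X$ be uniform on $\Omega$, and let $Y$ be the FC serving $X$ in that equilibrium. Then $\Pr[Y=y]=C_y$. With $T=\mathbb E[\rho_1(X)|X-Y|]$, every $\beta$ satisfies
$$\Phi_{\rho_1}(\beta)=T+\tau\,\mathbb E[\sigma(X)\beta_Y]-\mathbb E[\rho_1(X)R_\beta(X,Y)].\tag{4}$$
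Applied to the backlogs of an equilibrium for $\rho_1$, this gives $\max\Phi_{\rho_1}\le T+\tau B_1$.

Now take $\beta^\pm$ from Lemma 3.1. We have
$$\mathbb E\big[R_{\beta^+}(X,Y)+R_{\beta^-}(X,Y)\big]=2\lambda+2aB_0-\int_\Omega(\delta_{\beta^+}+\delta_{\beta^-})\le2aB_0+4a^2\lambda .$$
Regrets are nonnegative, so the same bound holds for $\beta^+$ alone. Also,
$$\mathbb E[\sigma(X)Y_1]\ge\tfrac14-\mathbb E|X-Y|\ge\tfrac18.$$
Since $\rho_1\le3/2$, equation (4) gives
$$\Phi_{\rho_1}(\beta^+)\ \ge\ T+\frac{a\tau}8-2\tau B_0-3aB_0-6a^2\lambda .$$
Comparing the two bounds and using $B_0\le\tau/100$, we obtain
$$\tau(B_1+2B_0)\ \ge\ \frac{a\tau}{12}-6a^2\lambda .\tag{5}$$
For $a=\min\{1/4,\ \tau/(144\lambda)\}$ the right side is at least $a\tau/24$. This is the first assertion.

For the second, let $W$ be the worst-case delay of a balanced network. We may assume $W\le1/8$. Apply the first assertion to minimum-delay equilibria, for which $\lambda,B_0,B_1\le W$. This gives $3W\ge\min\{1/96,\ \tau/(3456W)\}$, and hence $W\ge\sqrt\tau/300$. ∎

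A little spare capacity does not change this conclusion. Suppose the capacities sum to $1+s$, and underused FCs have no backlog, as in [HRS26]. Equilibrium backlogs then maximize $\Phi_{\rho_1}$ over $\beta\ge0$, and (4) gains the term $-\sum_y(C_y-\Pr[Y=y])\beta_y$. This term is nonpositive for $\beta\ge 0$, and is at least $-as$ for $\beta=\beta^+$. So (5) still holds when $s\le\tau/100$. On the other hand, multiplying Voronoi capacities by $1+\tau$ removes all backlog.

### 3.2 The Grid

*Proof of Theorem 2.5.* The grid has Voronoi capacities, and its delay under the forecast is $\Theta(1/N)$. The lower bound follows from Theorem 2.4 when $N\ge8$, and is trivial otherwise.

For the upper bound, fix $\rho\in\mathcal U_\tau$ and an equilibrium with $\min\beta=0$. Every FC serves someone, so $\max\beta\le\sqrt2$. Since $\delta_\beta\le1/N+\max\beta$, it suffices to prove that $\max\beta=O(\tau N)$. Put $h=1/N$ and $\Delta=16\tau$. We may assume $\Delta\le h$.

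Let $S_m=\{y:\beta_y\le m\Delta\}$ and $n_m=|S_m|$. We show that these sets grow quickly. Fix $m\ge0$ and put $v=\min\{n_{m+1},N^2-n_{m+1}\}$. Call two FCs adjacent if their squares share a side.

*At least $\sqrt v$ adjacent pairs have exactly one member in $S_{m+1}$.* Suppose $p$ rows and $q$ columns meet both $S_{m+1}$ and its complement. Then there are at least $p+q$ such pairs, which is enough if $p=N$ or $q=N$. Otherwise, all remaining rows and columns lie on the same side of the partition. The other side then has at most $pq$ members, so $p+q\ge\sqrt v$.

*At most $\sqrt v/2$ of these pairs have a member in $S_m$.* A customer uses an FC other than its nearest only if that FC has no larger backlog. So all demand in the squares of $S_{m+1}$ is served by $S_{m+1}$. Since $\rho-1$ integrates to zero, this leaves $S_{m+1}$ at most $\tau vh^2$ capacity for other customers.

Now let $x$ be within $\Delta/2$ of the square of some $y\in S_m$. Then $|x-y|$ exceeds the distance from $x$ to its nearest FC by at most $\Delta$. Any FC serving $x$ thus has backlog at most $\beta_y+\Delta$, and lies in $S_{m+1}$.

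Each pair with a member in $S_m$ supplies a trapezoid of such customers inside the square of its other member. The trapezoid has the common side as its base, height $\Delta/2$, and base angles of $45^\circ$. These trapezoids have disjoint interiors, and each carries demand at least $h\Delta/8$. Their number is therefore at most
$$\frac{8\tau vh}{\Delta}=\frac{v}{2N}\le\frac{\sqrt v}2 .$$

At least $\sqrt v/2$ pairs thus have a member in $S_{m+1}\setminus S_m$, so $n_{m+1}-n_m\ge\sqrt v/8$. If $n_{m+1}\le N^2/2$, this step increases $\sqrt{n_m}$ by at least $1/16$. If $N^2/2<n_{m+1}<N^2$, it decreases $\sqrt{N^2-n_m}$ by at least $1/17$. Hence $S_m=\mathcal F$ for some $m\le33N+1$, and $\max\beta=O(\tau N)$. ∎

## 4 Regionalization

In the grid, moving load from one FC to the next requires a difference in backlogs. This is unnecessary if many customers have a *menu* of FCs, any of which can serve them in equilibrium. The next lemma says that well-connected local menus absorb every error in $\mathcal U_\tau$.

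**Lemma 4.1.** *Let $K\ge1$, and cut $\Omega$ into $N\times N$ equal squares. Suppose each $x\in\Omega$ has a nonempty menu $M(x)\subseteq\mathcal F$, depending measurably on $x$. Suppose each square $Q$ has a set $\mathcal F_Q$ of at most $K$ FCs such that:*

1. *$M(x)\subseteq\mathcal F_Q$ for $x\in Q$;*
2. *$\mathcal F_Q\cap\mathcal F_{Q'}\ne\emptyset$ whenever $Q$ and $Q'$ share a side;*
3. *for every split of $\mathcal F_Q$ into two nonempty parts, the points of $\Omega$ within Euclidean distance $K/N$ of $Q$ whose menus meet both parts have area at least $1/(KN^2)$.*

*Define capacities by dividing the forecast demand at each $x$ equally among $M(x)$. If $\tau N\le c_K:=K^{-2}(2K+3)^{-2}$, then every $\rho\in\mathcal U_\tau$ has an assignment that serves each $x$ from $M(x)$.*

*Proof.* Group the customers by menu. By the max-flow min-cut theorem, it suffices to show for every $S\subseteq\mathcal F$ that $\int_A\rho\le\sum_{y\in S}C_y$, where $A=\{x:M(x)\subseteq S\}$. Let $Z$ be the set of points whose menus meet both $S$ and its complement, and let $v=\min\{\operatorname{area}(A),1-\operatorname{area}(A)\}$. Then
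$$\int_A\rho\le\operatorname{area}(A)+\tau v,\qquad\sum_{y\in S}C_y\ge\operatorname{area}(A)+\frac{\operatorname{area}(Z)}K .$$

Call $Q$ *mixed* if $\mathcal F_Q$ meets both $S$ and its complement, and let $m$ be the number of mixed squares. A point is within $K/N$ of at most $(2K+3)^2$ squares. So condition 3 gives $\operatorname{area}(Z)/K\ge c_Km/N^2\ge\tau m/N$.

It remains to show that $v\le m/N$. We may assume $m<N$, so some column has no mixed square. This column connects all the rows with no mixed square. By condition 2, the sets $\mathcal F_Q$ in those rows either all lie in $S$ or all avoid $S$. By condition 1, the union of those rows lies in $A$ or in its complement. That union has area at least $1-m/N$. ∎

*Proof of Theorem 2.6.* Take $N=\lfloor c_5/\tau\rfloor$. Let the first group consist of the centers of the $N^2$ squares, and the second of their $(N+1)^2$ corners. The menu of $x$ consists of its nearest center and its nearest corner. Let $\mathcal F_Q$ contain the center and the four corners of $Q$.

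Any split of $\mathcal F_Q$ separates the center from some corner, and these two FCs form the menu on a quarter of $Q$. Hence Lemma 4.1 applies with $K=5$.

Given $\rho\in\mathcal U_\tau$, take the assignment from the lemma. Since demand has no atoms, we can divide each quarter-square between its two FCs so that each point uses only one. Let the first zone be the points served by centers, and the second the points served by corners. Every customer uses the nearest FC of its own group. This is a 2-regionalized solution with no backlog and delay at most $1/N=O(\tau)$.

Within each quarter-square, half the area is nearest to the center and half is nearest to the corner. The capacities from Lemma 4.1 are therefore the Voronoi capacities of the whole network. Theorem 2.4, with $B_0=0$ and $\lambda=O(\tau)$, shows that the delay for $\rho_1$ without regions is $\Omega(1)$. ∎

## 5 Arbitrary Networks and Norms

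We now prove Theorem 2.7. Constants in this section may depend on the norm.

### 5.1 Norms That Are Not Strictly Convex

Here a set of customers of positive area can be exactly indifferent between two FCs, so menus can arise without regions. The difficulty is that the norm may be flat in only one direction, while load must be able to move in two. We obtain the second direction by building small backlogs into the design.

*Proof of Theorem 2.7, first assertion.* The lower bound is Lemma 2.3. For the upper bound we may assume that $\tau$ is small.

Choose linear coordinates $(u,v)$ in which the unit circle contains $[-1,1]\times\{1\}$. Then $\|(u,v)\|\ge|v|$, with equality when $|u|\le|v|$. Also $\|(u,v)\|\ge\gamma|u|$ for some $\gamma>0$. Fix an integer $L\ge1+4/\gamma$.

*An infinite pattern.* Place a *row FC* with backlog 1 at each integer point $(i,j)$ with $j$ odd. Place a *pin* with backlog 0 at each point $(mL,j)$ with $j$ even and $m\equiv j/2\pmod2$. Let $\delta(x)$ be the least travel time plus backlog at $x$.

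Let $j$ be odd, and consider $x=(u,v)$ with $j\le v\le j+1$. Suppose that $u$ differs by at least $2/\gamma$ from the first coordinate of every pin at height $j+1$. We claim that
$$\delta(x)\ge1+v-j.\tag{6}$$
Indeed, every FC at height at most $j$ offers at least $1+v-j$. Every FC at height at least $j+2$ offers at least 2, and so does every pin at height $j+1$.

The bound (6) is attained by the row FC $(i,j)$ if $|u-i|\le v-j$. It is attained by a pin $(i,j-1)$ if $|u-i|\le v-j+1$. The same statements hold with up and down exchanged. This gives two kinds of ties.

- A pin $(i,j-1)$ and the row FC $(i,j)$ are both optimal on the triangle $|u-i|\le v-j\le1$. Likewise, each pin is tied with the row FC directly below it.
- Consider the row FCs $(i,j)$ and $(i+1,j)$. Pins at heights $j-1$ and $j+1$ are at least $L$ apart horizontally. So on at least one side of the row, the pins at the adjacent height are all at horizontal distance at least $(L-1)/2\ge2/\gamma$ from $[i,i+1]$. On that side, both FCs are optimal on the triangle $\frac12+|u-i-\frac12|\le|v-j|\le1$.

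Let $G$ be the graph whose edges are these ties. It is connected, and the pattern is invariant under translation by $(2L,0)$ and $(0,4)$.

*A finite network.* Return to the original coordinates. There is a constant $D\ge1$ with the following two properties, in Euclidean distance. Every point is within $D$ of an FC. Any two FCs are joined by a path in $G$ that stays, together with its triangles, within $D$ of the segment between them. To find such a path, follow the segment in unit steps, pick a nearest FC at each step, and join consecutive picks. Up to the periods of the pattern, only finitely many consecutive pairs occur.

Cut $\Omega$ into squares of side $h=1/N$, where $N\ge2$, and scale all positions and backlogs by $h/(10D)$. In each square $Q$, choose an FC $y_Q$ within $h/10$ of the center. For squares $Q,Q'$ sharing a side, choose a path as above from $y_Q$ to $y_{Q'}$. The path and its triangles lie in $Q\cup Q'$.

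Let $\mathcal F$ consist of the FCs on these paths, with their scaled backlogs $\beta$. Discarding the other FCs preserves the ties among those that remain. Let $M(x)$ be the set of FCs in $\mathcal F$ with zero regret at $x$. We have $\delta_\beta=O(h)$ on $\Omega$, so $M(x)$ lies within $O(h)$ of $x$.

For a sufficiently large constant $b$, consider the block of squares at most $b$ rows and $b$ columns away from $Q$. Let $\mathcal F_Q$ be the union of the chosen paths between squares of this block. This set has $O(1)$ members and is connected by the edges of those paths. It contains $M(x)$ for all $x\in Q$, and it contains $y_{Q'}$ for $Q'$ equal or adjacent to $Q$. Any split of $\mathcal F_Q$ separates the ends of a path edge, whose triangle has area $\Omega(h^2)$.

Thus Lemma 4.1 applies with a constant $K$. Take $N=\lfloor c_K/\tau\rfloor$ and the capacities from the lemma. For every $\rho\in\mathcal U_\tau$, the resulting assignment forms an equilibrium with the same backlogs $\beta$. Its delay is $O(h)=O(\tau)$. ∎

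### 5.2 Strictly Convex Norms

Under a strictly convex norm, customers can still be nearly indifferent between distant FCs. This happens when one FC lies behind another and has a correspondingly smaller backlog. We show that such near-ties cannot be chained to carry enough load across the square.

Fix a strictly convex norm. Given FCs with backlogs $\beta\ge0$, write $\delta=\delta_\beta$, $R=R_\beta$ and $\lambda=\int_\Omega\delta$. Let
$$A_\eta(x)=\{w\in\mathcal F:R(x,w)\le\eta\,\delta(x)\}.$$
Call $x$ *$(\eta,\varepsilon)$-aligned* if
$$\|w-w'\|\le|\beta_w-\beta_{w'}|+\varepsilon\,\delta(x)\qquad\text{for all }w,w'\in A_\eta(x).$$
Informally, the nearly optimal FCs for $x$ lie close to a single ray from $x$. Decreasing $\eta$ preserves alignment.

**Lemma 5.1.** *For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and the norm, with the following property. Whenever $\lambda\le1$, the integral of $\delta$ over the points of $\Omega$ that are not $(\eta,\varepsilon)$-aligned is at most $\varepsilon\lambda$.*

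The proof is a compactness argument and appears in Appendix A. We use the lemma to give each FC an *anchor*, roughly the far end of its ray. A switch of FC at small regret then barely moves the anchor, on average.

**Lemma 5.2.** *For every $\varepsilon>0$ there is $K$, depending only on $\varepsilon$ and the norm, with the following property. Whenever $\lambda\le1$, there is a map $z:\mathcal F\to\mathbb R^2$ with $\|z(y)-y\|\le2\beta_y$ such that*
$$\mathbb E\|z(Y)-z(Y')\|\le\varepsilon\lambda+K\,\mathbb E\,R(X,Y')$$
*for all random triples $(X,Y,Y')\in\Omega\times\mathcal F\times\mathcal F$ with $X$ uniform and $R(X,Y)=0$.*

*Proof.* Fix an integer $m\ge\max\{2,7/\varepsilon\}$ and put $\eta_0=1/m$. For $i=0,\dots,m$, use Lemma 5.1 to choose $0<\eta_{i+1}\le\eta_i/2$ so that the points that are not $(2\eta_{i+1},\eta_i/m)$-aligned contribute at most $\eta_i\lambda/m$ to $\int_\Omega\delta$. Call $x$ *good* if it is aligned in all $m+1$ senses. The other points contribute at most $\lambda/m$ in total.

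For $1\le i\le m$, let $z_i(y)$ be an FC $w$ of least backlog subject to
$$\|y-w\|+\beta_w\le(1+\eta_i)\beta_y.\tag{7}$$
The choice $w=y$ satisfies (7), so $z_i(y)$ exists. Put $z=\frac1m\sum_iz_i$. Then $\|z(y)-y\|\le2\beta_y$.

Fix a good point $x$. Let $b_i$ be the least backlog in $A_{2\eta_i}(x)$, so that
$$0\le b_1\le\dots\le b_{m+1}\le\delta(x).$$
We claim that for $y\in A_{\eta_{m+1}}(x)$ and $1\le i\le m$,
$$z_i(y)\in A_{2\eta_i}(x)\qquad\text{and}\qquad b_i\le\beta_{z_i(y)}\le b_{i+1}+\delta(x)/m.\tag{8}$$

Since $\beta_y\le\frac32\delta(x)$, the triangle inequality and (7) give
$$R(x,z_i(y))\le R(x,y)+\eta_i\beta_y\le2\eta_i\delta(x).$$
This proves the membership, and with it the lower bound on the backlog.

The upper bound is immediate if $\beta_y\le\delta(x)/m$. Otherwise, let $w\in A_{2\eta_{i+1}}(x)$ have backlog $b_{i+1}$. Since $y$ belongs to the same set, $\beta_w\le\beta_y$, and alignment gives
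$$\|y-w\|\le\beta_y-\beta_w+\eta_i\delta(x)/m\le(1+\eta_i)\beta_y-\beta_w .$$
So $w$ satisfies (7), and $\beta_{z_i(y)}\le b_{i+1}$. This proves (8).

Now let $y,y'\in A_{\eta_{m+1}}(x)$. By (8) and $(2\eta_i,\eta_{i-1}/m)$-alignment,
$$\|z_i(y)-z_i(y')\|\le b_{i+1}-b_i+2\delta(x)/m.$$
Averaging over $i$, the differences telescope, and we get $\|z(y)-z(y')\|\le3\delta(x)/m$.

For all $x$ and $y$ we also have $\|z(y)-x\|\le2\delta(x)+2R(x,y)$. Hence in every case
$$\|z(Y)-z(Y')\|\le4\delta(X)+2R(X,Y').$$
If $Y'\notin A_{\eta_{m+1}}(X)$, this is at most $K\,R(X,Y')$, where $K=2+4/\eta_{m+1}$. Adding the contributions of this case, of the points that are not good, and of the remaining good points gives the bound $7\lambda/m+K\,\mathbb E\,R(X,Y')$. ∎

*Proof of Theorem 2.7, second assertion.* Fix $H\ge1$. Suppose a network has equilibria $(\pi,\beta)$ for $\rho_0$ and $(\pi',\beta')$ for $\rho_1$, both with delay at most $H\tau\le1$. We show that $\tau$ is bounded below by a positive constant depending only on $H$ and the norm.

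Let $X$ be uniform on $\Omega$, and draw $Y$ and $Y'$ according to $\pi(X)$ and $\pi'(X)$. We first show that $Y'$ has small regret under $\beta$. By (1), and because $\Phi_{\rho_0}(\beta')\le\Phi_{\rho_0}(\beta)$,
$$\mathbb E[\rho_1(X)R_\beta(X,Y')]=\Phi_{\rho_1}(\beta')-\Phi_{\rho_1}(\beta)\le\tau\int_\Omega\sigma\,(\delta_{\beta'}-\delta_\beta)\le3H\tau^2 .$$
The last step uses $\rho_1\ge1/2$, which gives $\int_\Omega\delta_{\beta'}\le2H\tau$. For the same reason, $\mathbb E\,R_\beta(X,Y')\le6H\tau^2$.

Apply Lemma 5.2 to $\beta$ with $\varepsilon=1/(12c_0H)$, and let $\zeta(y)$ be the first coordinate of $z(y)$. Both assignments fill the same capacities, so $\mathbb E\,\zeta(Y)=\mathbb E[\rho_1(X)\zeta(Y')]$. Equivalently,
$$\tau\,\mathbb E[\sigma(X)\zeta(Y)]=\mathbb E\big[\rho_1(X)\big(\zeta(Y)-\zeta(Y')\big)\big].$$
Since $\|z(Y)-X\|\le2\delta_\beta(X)$, the left side is at least $\tau(1/4-2c_0H\tau)$. By Lemma 5.2, the right side is at most
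$$\tfrac32c_0(\varepsilon H\tau+6KH\tau^2)=\tau/8+9c_0KH\tau^2.$$
Therefore $1/8\le(2+9K)c_0H\tau$, as required. Since $H$ was arbitrary, $W(\tau)/\tau\to\infty$. ∎

## 6 Conclusion

For a uniform forecast and no spare capacity, greedy routing in a balanced Euclidean network turns a forecast error $\tau$ into a delay of order at least $\sqrt\tau$. The cause is that each local transfer of load needs a difference in backlogs, and these differences accumulate across the network. Delay of order $\tau$ becomes possible when enough customers can be moved without such differences. A flat piece of the norm permits this, and so does a second region.

The main open question is whether the bound $\Omega(\sqrt\tau)$ holds for Euclidean networks that are not balanced. For these we have proved only $\omega(\tau)$. It would also be interesting to find the exact order for the other $\ell_p$ norms, and the best delay attainable with a given number of convex regions. Finally, our lower bounds use an error that is correlated across half of the square. Independent local errors partly cancel, and may favor a different number of FCs.

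## Appendix A: Omitted Proof from Section 5.2

*Proof of Lemma 5.1.* For $p$ with $\delta(p)>0$, let $U_p=\{x:\|x-p\|\le\delta(p)/2\}$. We first prove a local statement, for arbitrary finite sets of FCs in the plane with nonnegative backlogs:

> For all $\varepsilon,\varepsilon'>0$ there is $\eta>0$ such that the points of $U_p$ that are not $(\eta,\varepsilon)$-aligned always have area at most $\varepsilon'\delta(p)^2$.

By translating and scaling, we may take $p=0$ and $\delta(p)=1$. Suppose the statement fails. Then there are instances with backlogs $\beta^n$, delay functions $\delta_n$ and tolerances $\eta_n\to0$, whose non-aligned points have area more than $\varepsilon'$ in $U_0$.

By the Arzelà–Ascoli theorem, we may assume that $\delta_n$ converges locally uniformly to a 1-Lipschitz function $f$. The points of $U_0$ that are non-aligned for infinitely many $n$ have area at least $\varepsilon'$. By Rademacher's theorem, $f$ is differentiable at one such point $x$.

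Pass to a subsequence on which $x$ is non-aligned, with witnesses $w_n,w_n'$. We have $1/2\le\delta_n(x)\le3/2$, so the witnesses are bounded, and we may assume that they converge to $w,w'$. Their regrets tend to zero. Thus $\beta^n_{w_n}\to f(x)-\|x-w\|$, and likewise for $w'$. In the limit, non-alignment gives
$$\|w-w'\|\ \ge\ \big|\,\|x-w\|-\|x-w'\|\,\big|+\varepsilon/2.\tag{9}$$

Since $\delta_n(w_n)\le\beta^n_{w_n}$, we also have $f(w)\le f(x)-\|x-w\|$. So $f$ decreases at unit rate along the segment from $x$ to $w$, and likewise along the segment to $w'$. The derivative of $f$ at $x$ is a linear functional of dual norm at most 1. By strict convexity, it takes the value $-1$ on at most one unit vector. Therefore $w$ and $w'$ lie on a common ray from $x$. This contradicts (9), and proves the local statement.

Now suppose $\lambda\le1$, so that $\delta$ is bounded on $\Omega$ by a constant depending only on the norm. For $x\in\Omega$ with $\delta(x)>0$, the points $p\in\Omega$ with $\|p-x\|\le\delta(x)/3$ then have area at least $c\,\delta(x)^2$, where $c>0$ depends only on the norm. Each such $p$ satisfies $\frac23\delta(x)\le\delta(p)\le\frac43\delta(x)$, and so $x\in U_p$. Hence
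$$\delta(x)\le\frac4{3c}\int_\Omega\frac{\mathbf 1[x\in U_p]}{\delta(p)}\,dp.$$
Integrate this over the non-aligned points $x\in\Omega$ and exchange the order of integration. By the local statement, the result is at most $4\varepsilon'\lambda/(3c)$. Taking $\varepsilon'=3c\varepsilon/4$ completes the proof. ∎
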